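# Sharp limits on borrowing strength across genes with unreplicated matrix-variate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hornstein, Fan, Shedden and Zhou rank genes by generalized least squares (GLS) statistics that adjust for correlation among samples. They leave open how much more can be gained from correlation among genes. We answer this for Gaussian data when the number of samples $n$ is proportional to the logarithm of the number of genes $m$. For a gene in an arbitrary finite module, we find the exact exponent of the smallest false positive rate at which it can be selected. We prove a lower bound for all selection rules and match it with one rule that knows neither covariance matrix. We also obtain the exact minimax Hamming exponent, and the exact cost of learning the gene graph from group-centered data.

Two sharp sample size thresholds follow. Suppose that at most $s$ genes differ in mean and that the gene correlation matrix has eigenvalues at least $\phi$. The exponent of studentized GLS cannot be improved below $n=2\log s/\log(1/\phi)$, and can be improved for some modules above it. Rules that learn the graph from group-centered data gain nothing until $n=2\log m/\log(1/\phi)$.

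*Keywords:* two-group comparison, variable selection, minimax lower bound, large deviations, multivariate mutual information

## 1 Introduction

A differential expression study produces one matrix of $n$ samples by $m$ genes, and both axes may carry correlation (Efron, 2009; Allen and Tibshirani, 2012). Hornstein, Fan, Shedden and Zhou (2016), henceforth HFSZ, estimate the sample covariance $B$ jointly with the mean and test each gene by GLS. Their benchmark is GLS with the true $B$, and their simulations come close to it.

That benchmark ignores the gene covariance $A$, although a correlated partner can remove much of a gene's noise. HFSZ suggest, as future work, combining their estimate of $A$ with the innovated statistics of Hall and Jin (2010). Their supplement also warns that decorrelating along the long axis tends to hurt. We determine when each of these views is right.

The difficulty is that partners must be found among very many candidates from very few samples. The colitis analysis of HFSZ has $n=20$ and $\log m\approx7.6$. When $n\asymp\log m$, unrelated genes show sample correlations of constant size. In this regime the condition $|A^{-1}|_{0,\mathrm{off}}=o(n/\log m)$ of HFSZ allows only diagonal $A$.

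### 1.1 Our approach and contributions

We fix the joint law of a gene and finitely many partners, which we call a module. The identity of the partners is unknown. Of the remaining dependence we assume only bounded eigenvalues.

We show that the best attainable false positive rate for such a gene is $e^{-nE+o(n)}$, where $E$ is the explicit max–min over partitions in (4). Theorem 1 is the lower bound. Theorem 2 attains it for all modules at once, with no sparsity condition on $A^{-1}$ or $B^{-1}$. Theorem 3 gives the minimax number of selection errors on the exponential scale.

HFSZ observe that group centering every gene can waste information, although their two centering algorithms have the same rates. Theorem 4 shows that along the gene axis the loss appears in the exponent, and computes it. The reason is that a partner with its own mean difference can be sought among $s$ genes instead of $m$. Group centering erases this clue.

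### 1.2 Related work

For known dependence, Hall and Jin (2010) give detection boundaries, and Jin, Zhang and Zhang (2014) give minimax Hamming exponents; see the survey of Jin and Ke (2016). These are the closest counterparts of our results. Optimality results with an estimated precision matrix include Fan, Jin and Yao (2013), Cai, Liu and Xia (2014), and Huang, Jin and Yao (2016). Like the estimator of Zhou (2014) used by HFSZ, they need $n\gg\log m$.

Tibshirani and Wasserman (2006) and Zuber and Strimmer (2009) propose gene rankings that use estimated correlations. Hero and Rajaratnam (2012) study spurious correlations when $n$ is very small. We know of no earlier sharp selection boundary under unknown dependence with $n\asymp\log m$.

Several of our tools are borrowed. The optimality criterion and the use of a minimum divergence statistic go back to Bahadur (1967) and Hoeffding (1965). Lemma S3 is a soft covering argument in the style of Han and Verdú (1993), split by overlap as in Scarlett and Cevher (2017). For pairs, the comparison of mutual information with $\log m$ is familiar from database alignment (Dai, Cullina and Kiyavash, 2019). The partition in Section 3.2 and the quantity in Corollary 5 come from secret key agreement (Csiszár and Narayan, 2004) and info-clustering (Chan et al., 2016). Their role in gene selection appears to be new.

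### 1.3 Notation and organization

We write $[b]=\{1,\dots,b\}$ and $\mathrm{KL}$ for Kullback–Leibler divergence. A subscript $S$ denotes a subvector, principal submatrix or marginal law. A partition $\pi$ has $|\pi|$ nonempty parts. Section 2 gives the model and the method, Section 3 the theorems, and Section 4 examples. All proofs are in the Supplement.

## 2 Models and methods

**The model.** Let $d\in\{0,1\}^n$ indicate the first of two nonempty groups. We observe
$$X=1_n\mu^T+d\gamma^T+B^{1/2}ZA^{1/2},\tag{1}$$
where $Z$ has independent standard normal entries. Gene $j$ is *null* if $\gamma_j=0$. Put $N=n-1$, and let the columns of $V\in\mathbb R^{n\times N}$ be an orthonormal basis of $1_n^\perp$. Define
$$G=V^TBV,\qquad Y=G^{-1/2}V^TX,\qquad w=G^{-1/2}V^Td,\qquad u=w/\|w\|_2 .$$
Then $\omega=\|w\|_2^{-2}$ is the design effect of HFSZ. We measure effects by $\theta=\gamma/\sqrt{N\omega}$.

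After a rotation taking $u$ to $1_N/\sqrt N$, the rows of $Y$ are independent $\mathcal N(\theta,A)$ vectors. Their sample mean and covariance are
$$\widetilde\theta=Y^Tu/\sqrt N,\qquad \widetilde A=Y^T(I-uu^T)Y/N.\tag{2}$$
Here $\sqrt{N\omega}\,\widetilde\theta$ is the oracle GLS estimate of $\gamma$. Given $B$, the matrix $\widetilde A$ depends only on the group-centered data.

### 2.1 Modules and their exponent

Let $s$ be a known upper bound on the number of non-null genes. Put $\lambda_N=N^{-1}\log m$ and $\nu_N=N^{-1}\log(m/s)$, and let $\lambda$ and $\nu$ be their limits.

A *module* is a law $M=\mathcal N_b(g,\Sigma)$ with $\Sigma\succ0$. Coordinate 1 is its *lead*. Gene $j$ has *type $M$* if $\mathcal N(\theta,A)$ has marginal $M$ on some distinct genes $(j,j_2,\dots,j_b)$. These genes may also be correlated with others.

For $T\subseteq[b]$ and a partition $\pi$ of $S\subseteq[b]$, define
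$$J(T)=\tfrac12\log\big(1+g_T^T\Sigma_T^{-1}g_T\big),\qquad \mathrm{TC}(\pi)=\tfrac12\sum_{T\in\pi}\log\det\Sigma_T-\tfrac12\log\det\Sigma_S,$$
with $J(\emptyset)=0$ and $J_1=J(\{1\})$. Set
$$c(T)=\min\{J(T),\ \nu+J(T\cap\{1\})\},\qquad v(\pi)=\mathrm{TC}(\pi)+\sum_{T\in\pi}c(T)-(|\pi|-1)\lambda .\tag{3}$$
The *exponent* of the module is
$$E(M)=\max_{1\in S\subseteq[b]}e(S),\qquad e(S)=\min_{\pi\text{ a partition of }S}v(\pi).\tag{4}$$
It is continuous in $M$, and $E(M)\ge e(\{1\})=J_1$.

Each partition describes a way for a null gene to imitate the lead. The parts are unrelated sets of genes, and $\mathrm{TC}(\pi)$ is the cost of their looking correlated. Each additional part can be chosen in about $e^{N\lambda}$ ways. A part either shows its mean difference by chance, at cost $J(T)$, or contains a non-null gene, which is rarer by a factor $e^{-N\nu}$.

Gene variances are unknown in (1), so we compare with the studentized form of the HFSZ statistic. With the true $B$, this is a $t$ statistic with $N-1$ degrees of freedom, whose absolute value is an increasing function of the empirical $J_1$. Its exponent is $J_1$. Thus $E(M)-J_1$ is the room for improvement.

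### 2.2 Partition scoring method

---
**Algorithm 1: GLS with partition scoring**

Input: $X$, $d$, $s$, a module size $k$ and a threshold $t>0$.

Output: a set $\widehat R_t$ of selected genes.

---

1. **Estimate the sample covariance.** Put $\widehat G=m^{-1}\sum_jV^TX_jX_j^TV\,\mathbf 1\{\|V^TX_j\|_2\le N\}$. If $\widehat G$ is singular, select nothing.
2. **Fit by GLS.** Compute $\widehat\theta$ and $\widehat A$ as in (2), with $\widehat G$ in place of $G$.
3. **Score the genes.** For each gene $j$ and each set $S\ni j$ of at most $k$ genes, evaluate $e(S)$ at $(\widehat\theta_S,\widehat A_S,\lambda_N,\nu_N)$ with $j$ as lead. Let $\widehat E_j$ be the maximum over $S$.
4. **Select** $\widehat R_t=\{j:\widehat E_j\ge t\}$.

For $k=1$ this is studentized GLS. For fixed $k$ it runs in polynomial time.

### 2.3 Methods based on group centering

We call a rule *residual-guided* if it has the following form, in which it may use the true $B$. From the group-centered data it computes, for each $j$, a list $L_j\ni j$ of at most $\ell_N=m^{o(1)}$ genes. It then decides on $j$ using the group-centered data and the columns $X_l$, $l\in L_j$.

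An example is thresholding the innovated statistics $(\widehat\Omega\widetilde\theta)_j$, where $\widehat\Omega$ is any estimate of $A^{-1}$ from group-centered data with $m^{o(1)}$ nonzero entries per row.

## 3 Theoretical results

We work under two assumptions.

**(A1)** As $N\to\infty$, $\lambda_N\to\lambda$ and $\nu_N\to\nu$, where $0<\nu<\lambda<\infty$.

**(A2)** The parameter lies in the class $\mathcal P_\kappa$, for a fixed $\kappa$. This means that the eigenvalues of $A$ and $B$ lie in $[1/\kappa,\kappa]$ and that $\gamma$ has at most $s$ nonzero entries.

A rule $\widehat R\subseteq[m]$ may be randomized. Let $\mathrm{FP}$ be the number of null genes that it selects. The rule has *level exponent $t$* if
$$\sup_{\mathcal P_\kappa}\mathbb E\,\mathrm{FP}\le m\,e^{-Nt+o(N)}.$$
If $t>\nu$, the expected number of false positives is $o(s)$. If $t>\lambda$, the familywise error tends to zero.

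Throughout this section $M$ is a fixed module of size $b$ with $g_1\ne0$. A rule *finds* $M$ if $\mathbb P(j\in\widehat R)\to1$ uniformly over $\mathcal P_\kappa$ and over genes $j$ of type $M$. It *misses* $M$ if, for some sequence of parameters in $\mathcal P_\kappa$, there is a set of at least $s/(2b)$ genes of type $M$ of which the expected fraction selected tends to zero. "Large $\kappa$" means $\kappa\ge\kappa_0(M,\lambda,\nu)$.

### 3.1 Lower bound and its attainment

**Theorem 1.** *Suppose that (A1) holds and $\kappa$ is large. Every rule with level exponent $t>E(M)$ misses $M$. This remains true if $B$ is fixed and known.*

**Remarks.** The proof uses block diagonal matrices $A$ with blocks of size at most $b$, so assuming a gene graph of bounded degree does not avoid the bound. It also specifies only $o(m)$ of the genes. The others are null and can have any covariance among themselves that (A2) allows.

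**Theorem 2.** *Suppose that (A1) and (A2) hold and $k^2\log N=o(N)$. For each fixed $t>0$, Algorithm 1 satisfies*
$$\sup_{\mathcal P_\kappa}\mathbb E\,\mathrm{FP}\le m\exp\{-Nt+O(k^2\log N)\}.$$
*It finds every module with $E(M)>t$ whose size is eventually at most $k$. In particular, $k=\lceil\log N\rceil$ attains the bound of Theorem 1 for all modules simultaneously.*

Let $\mathrm{FN}_M$ count the genes of type $M$ that are not selected. Define
$$\Lambda(M)=\min_{M'}\ \max\{E(M'),\ \nu+\mathrm{KL}(M'\|M)\},$$
where $M'$ ranges over all nondegenerate Gaussian laws on $\mathbb R^b$. The minimum exists because the sublevel sets of $\mathrm{KL}(\cdot\|M)$ are compact.

**Theorem 3.** *Suppose that (A1) holds and $\kappa$ is large. Then*
$$\inf_{\widehat R}\ \sup_{\mathcal P_\kappa}\ \mathbb E(\mathrm{FP}+\mathrm{FN}_M)=m\,e^{-N\Lambda(M)+o(N)}.$$

**Remarks.** This gives the phase diagram. The minimax risk is of order $s$ if $E(M)<\nu$, by Theorem 1, and is $o(s)$ if $E(M)>\nu$. It diverges if $\Lambda(M)<\lambda$ and vanishes if $\Lambda(M)>\lambda$.

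### 3.2 The cost of group centering

Let $\Pi$ minimize $\mathrm{TC}(\pi)-|\pi|\lambda$ over partitions of $[b]$, and let $C$ be its part containing the lead. Call $\lambda$ *regular* if all minimizers have the same number of parts. For a given $\Sigma$, all but finitely many $\lambda$ are regular.

**Theorem 4.** *Suppose that (A1) holds, $\lambda$ is regular and $\kappa$ is large.*

**(I)** *Every residual-guided rule with level exponent $t>E(M_C)$ misses $M$.*

**(II)** *For each $t>0$ there is a residual-guided rule with level exponent $t$, not depending on $M$, that finds $M$ whenever $t<E(M_C)$.*

Thus group centering loses exactly the contribution of the partners outside $C$.

### 3.3 When GLS can be improved

Call $M$ *lone* if $g_2=\dots=g_b=0$. For $|S|\ge2$, the multivariate mutual information of $S$ is
$$\mathrm{MI}(S)=\min\Big\{\frac{\mathrm{TC}(\pi)}{|\pi|-1}:\ \pi\text{ a partition of }S,\ |\pi|\ge2\Big\}.$$

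**Corollary 5.** *For a lone module, $E(M)=E(M_C)$. Moreover, $E(M)>J_1$ if and only if $\mathrm{MI}(S)>\lambda$ for some $S\ni1$ with $|S|\ge2$.*

**Corollary 6.** *Fix $\phi\in(0,1)$ and put $\iota=\frac12\log(1/\phi)$. Consider the modules, of all sizes, whose correlation matrix has eigenvalues at least $\phi$.*

**(I)** *If $\iota\le\lambda-\nu$, all of them have $E(M)=J_1$.*

**(II)** *If $\lambda-\nu<\iota<\lambda$, some have $E(M)>J_1$, but residual-guided rules have optimal exponent $J_1$ for all of them.*

**(III)** *If $\iota>\lambda$, a residual-guided rule exceeds $J_1$ for some lone module.*

Since $\lambda-\nu=\lim N^{-1}\log s$, these are the two sample size thresholds stated in the abstract.

## 4 Examples

### 4.1 A correlated pair

Take $b=2$, unit variances and correlation $\rho$. Put $I_\rho=-\frac12\log(1-\rho^2)$. Then (4) becomes
$$E(M)=\min\Big\{J(\{1,2\}),\ \ J_1+\nu,\ \ J_1+\big(I_\rho-\lambda+\min\{J(\{2\}),\nu\}\big)_+\Big\}.$$
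The optimal residual-guided exponent is $J_1$ for $I_\rho<\lambda$ and $E(M)$ for $I_\rho>\lambda$. It can therefore jump at $I_\rho=\lambda$ when the partner is non-null.

For a lone pair, write $q=e^{2\lambda}$. The boundary for selection with vanishing familywise error is
$$g_1^2=\max\big\{(1-\rho^2)(q-1),\ \ e^{2(\lambda-\nu)}-1,\ \ \min\{q,(1-\rho^2)q^2\}-1\big\}.$$
The table evaluates this formula at $m=2000$, $s=10$ and $\rho=0.8$, values used in the simulations of HFSZ. The entries are limiting boundaries, not finite-sample guarantees.

| Boundary for $g_1^2$ | $n=10$ | $n=20$ | $n=40$ |
|---|---|---|---|
| Studentized GLS, $q-1$ | 4.41 | 1.23 | 0.48 |
| Optimal rule | 4.41 | 0.78 | 0.17 |
| Regression on a known null partner, $(1-\rho^2)(q-1)$ | 1.59 | 0.44 | 0.17 |

### 4.2 Modules in which no small subset helps

Take a lone module with $\Sigma=\phi I+(1-\phi)11^T$. The partition into singletons shows that $\mathrm{MI}(S)<\iota$ for every $S$, whereas $\mathrm{MI}([b])\to\iota$ as $b\to\infty$ by (S9).

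Given $k$, choose $\lambda<\iota$ larger than $\mathrm{MI}(S)$ for all $2\le|S|\le k$, and then take $b$ large. By Corollary 5 the whole module improves on GLS, although no submodule of at most $k$ genes does. So (4) cannot be reduced to pairs, or to sets of any bounded size.

## 5 Conclusion

When $n\asymp\log m$ and mean differences are sparse, an unknown sample covariance costs nothing in the exponent. The possible improvement over GLS comes from the gene axis and equals $E(M)-J_1$. It is zero below a sharp sample size. Over a further range, it is available only to methods that use the mean differences when searching for partners.

The exact exponents rely on Gaussian noise and unknown gene variances, although the lower bounds also apply to any larger subgaussian model. The factors $e^{o(n)}$ can matter at $n=20$. We do not know whether the search over $m^k$ sets can be avoided.

# Supplement

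## Outline

Section A collects three lemmas. Sections B to E prove Theorems 1 to 4, and Section F proves the corollaries.

## A Preliminary results

**Lemma S1.** *Let $\pi$ be a partition of $S$, and let $Q=\bigotimes_{T\in\pi}Q_T$ be a product of modules. Then*
$$\mathrm{KL}(M_S\|Q)=\mathrm{TC}(\pi)+\sum_{T\in\pi}\mathrm{KL}(M_T\|Q_T).\tag{S1}$$
*For $h\in\mathbb R^T$,*
$$\min_{\Sigma'\succ0}\mathrm{KL}\big(M_T\,\|\,\mathcal N(g_T-h,\Sigma')\big)=\tfrac12\log(1+h^T\Sigma_T^{-1}h),\tag{S2}$$
*and the minimum is attained at $\Sigma'=\Sigma_T+hh^T$. In particular, if $Q_T$ has mean zero on $T'\subseteq T$, then $\mathrm{KL}(M_T\|Q_T)\ge J(T')$.*

*Proof.* We have $\mathrm{TC}(\pi)=\mathrm{KL}(M_S\|\bigotimes_TM_T)$, which gives (S1). Twice the divergence in (S2) is
$$\operatorname{tr}\{\Sigma'^{-1}(\Sigma_T+hh^T)\}-|T|+\log\det\Sigma'-\log\det\Sigma_T,$$
which is minimized at the stated matrix. The last claim follows by marginalizing to $T'$. It also shows that $J$ is increasing under inclusion. ∎

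**Lemma S2.** *Let $\widetilde M$ be the Gaussian maximum likelihood fit to $N>b+2$ independent draws from a module $M$ of size $b$. For $x\ge0$,*
$$\mathbb P\{\mathrm{KL}(\widetilde M\|M)\ge x\}\le N^{3b^2}e^{-(N-b-2)x}.$$

*Proof.* By affine invariance, take $M=\mathcal N(0,I)$. Put $\psi(y)=y-1-\log y$. Bartlett's decomposition gives
$$N\,\mathrm{KL}(\widetilde M\|M)=\tfrac12\xi_0+\tfrac N2\sum_{i=1}^b\psi(\xi_i/N),$$
with independent $\xi_0\sim\chi^2_{b(b+1)/2}$ and $\xi_i\sim\chi^2_{N-i}$.

The density of $\xi_i/N$ is $c_iy^{-i/2-1}e^{-N\psi(y)/2}$. Integrating over $[1-N^{-1/2},1]$, where $\psi(y)\le(1-y)^2$, shows that $c_i\le2\sqrt N$. With $a=(b+2)/2$,
$$\mathbb E\,e^{(N/2-a)\psi(\xi_i/N)}=c_ie^a\,\Gamma(a-i/2)\,a^{-(a-i/2)}\le2\sqrt N e^a,$$
because $\Gamma(y)\le y^y$ for $y\ge1$. Also $\mathbb E\,e^{(1-2a/N)\xi_0/2}\le N^{b(b+1)/4}$. The product of these $b+1$ bounds is at most $N^{3b^2}$. Markov's inequality finishes the proof. ∎

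For the lower bounds we fix $B$. The row $(1_n^TB^{-1}1_n)^{-1/2}1_n^TB^{-1}X$ is independent of $Y$ and has covariance $A$. We choose $\mu$ so that its mean is $\theta^T$. Then $X$ is a fixed invertible transform of $N+1$ independent draws from $\mathcal N(\theta,A)$. Below we describe a parameter by the law of one draw.

**Lemma S3.** *Let $T_0,\dots,T_p$ partition $[b]$. Let $Q_a$ be a module on $T_a$, and put $Q=\bigotimes_aQ_a$. Suppose that under $P_0$ one designated block of genes has law $Q_0$ and, for each $a\ge1$, there is a pool of $K_a$ blocks with law $Q_a$, where $N^{-1}\log K_a\to r_a$. Suppose that these blocks are independent of each other and of all other genes.*

*For $i=(i_1,\dots,i_p)$, obtain $P_i$ from $P_0$ by giving the designated block and the blocks $i_1,\dots,i_p$ the joint law $M$. Let $\bar P$ be the uniform mixture of the $P_i$. Put*
$$x=\max_{H\subseteq[p]}\Big\{\mathrm{KL}(M_{S_H}\|Q_{S_H})-\sum_{a\in H}r_a\Big\},\qquad S_H=T_0\cup\bigcup_{a\in H}T_a.$$
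*Then for each $\varepsilon>0$ and every event $\mathcal A$,*
$$\bar P(\mathcal A)\le e^{N(x+\varepsilon)}P_0(\mathcal A)+o(1).$$
*The $o(1)$ term depends only on $M$, $Q$, $\varepsilon$ and the pool sizes.*

*Proof.* Let $W_i=dP_i/dP_0$, and let $\bar W$ be their average. Work under $P_i$ and condition on the data of the $b$ planted genes.

Suppose that $i'$ agrees with $i$ exactly on $H$. The other blocks used by $i'$ are then independent with laws $Q_a$. Integrating them out, the conditional mean of $W_{i'}$ is $W_{i,H}$, the likelihood ratio of $M_{S_H}$ to $Q_{S_H}$ at the planted data. The fraction of such $i'$ is at most $\prod_{a\in H}K_a^{-1}$. Hence the conditional mean of $\bar W$ is at most
$$\sum_{H\subseteq[p]}W_{i,H}\prod_{a\in H}K_a^{-1}.$$

By the law of large numbers, $N^{-1}\log W_{i,H}\to\mathrm{KL}(M_{S_H}\|Q_{S_H})$ in probability. So the sum is at most $e^{N(x+\varepsilon/2)}$ with probability tending to one. The conditional Markov inequality gives $P_i(\bar W>e^{N(x+\varepsilon)})\to0$, uniformly in $i$. Finally,
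$$\bar P(\mathcal A)\le e^{N(x+\varepsilon)}P_0(\mathcal A)+\bar P(\bar W>e^{N(x+\varepsilon)}).\qquad∎$$

## B Proof of Theorem 1

### B.1 The least favorable parameters

Let $M$ be any module, possibly with $g_1=0$. Let $\pi$ be a partition of $[b]$, with $1\in T_0\in\pi$. For $T\in\pi$ put $Q_T=\mathcal N(g_T-h_T,\ \Sigma_T+h_Th_T^T)$, where $h_T$ and a pool size $K_T$ are chosen as follows.

- If $c(T)=J(T)$, take $h_T=g_T$ and $K_T=\lfloor m/N\rfloor$.
- If $c(T)<J(T)$ and $1\notin T$, take $h_T=0$ and $K_T=\lfloor s/N\rfloor$.
- If $c(T)<J(T)$ and $1\in T$, take $h_T$ to be $g_1/\Sigma_{11}$ times the first column of $\Sigma_T$, and $K_T=\lfloor s/N\rfloor$.

In the last case $h_T^T\Sigma_T^{-1}h_T=g_1^2/\Sigma_{11}$. So (S2) gives, in every case,
$$\mathrm{KL}(M_T\|Q_T)-\lim N^{-1}\log K_T=c(T)-\lambda.\tag{S3}$$
The lead coordinate of $Q_{T_0}$ always has mean zero.

Let $P_0$ consist of $K_T$ independent blocks with law $Q_T$ for each $T\in\pi$, together with $\lfloor s/(2b)\rfloor$ independent *spare copies* of a fixed module of size $b$. The remaining genes are null and independent of these; for definiteness take them to be independent standard normal.

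A *position* is a choice of one block from each pool. To *plant* $M$ at a position is to give those blocks the joint law $M$. With or without planting, at most $bs/N+s/2+b$ genes are non-null. All these parameters therefore lie in $\mathcal P_\kappa$ for large $N$ and $\kappa$.

Put $\bar v(\pi)=\max\{v(\pi'):T_0\in\pi'\subseteq\pi\}$, where $\pi'$ is viewed as a partition of its union.

**Proposition S4.** *Plant $M$ at a uniformly random position. A rule with level exponent $t>\bar v(\pi)$ selects the planted lead with probability tending to zero.*

*Proof.* Let $j_1,\dots,j_K$, with $K=K_{T_0}$, be the lead genes of the blocks in pool $T_0$. They are null under $P_0$, so
$$\sum_{i\le K}P_0(j_i\in\widehat R)\le me^{-Nt+o(N)}.$$
Apply Lemma S3 with the $i$th block as the designated one and $\mathcal A=\{j_i\in\widehat R\}$. By (S1) and (S3), $x-\lim N^{-1}\log K=\bar v(\pi)-\lambda$. Averaging over $i$, the selection probability is at most
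$$e^{N(x+\varepsilon)}K^{-1}me^{-Nt+o(N)}+o(1)=e^{N(\bar v(\pi)+\varepsilon-t)+o(N)}+o(1).$$
Take $\varepsilon<t-\bar v(\pi)$. ∎

### B.2 Completing the proof

For a partition $\pi$ of $S$,
$$v(\pi)=\sum_{T\in\pi}\big\{\tfrac12\log\det\Sigma_T+c(T)-\lambda\big\}+\lambda-\tfrac12\log\det\Sigma_S .$$
Let $\pi$ attain $e([b])$. Every subfamily $\pi'$ of $\pi$ is optimal for its own union, since otherwise replacing $\pi'$ would decrease $v(\pi)$. Hence
$$\bar v(\pi)\le E(M).\tag{S4}$$

We may symmetrize the rule by applying it to a uniformly random permutation of the columns and permuting the output back. This does not increase its worst-case risks, and it preserves being residual-guided. If the symmetrized rule misses $M$, so does the original rule, at a suitably permuted parameter.

Take the spare copies to have law $M$. By Proposition S4 and (S4), there is a position at which the planted lead is selected with probability $o(1)$. Exchanging the planted block with a spare copy leaves the parameter unchanged. So the symmetrized rule selects each of these $\lfloor s/(2b)\rfloor+1$ leads with that same probability. ∎

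## C Proof of Theorem 2

### C.1 Replacing the estimated sample covariance

Let $\widetilde E_j$ be the score computed with the true $G$. We show that, with probability at least $1-e^{-cN^2}$,
$$\max_j|\widehat E_j-\widetilde E_j|\le2k/N.\tag{S5}$$

Let $\zeta_j\sim\mathcal N(0,a_{jj}G)$ be the noise in $V^TX_j$. Since $\log m=O(N)$, all $\|\zeta_j\|_2\le N$ with probability at least $1-e^{-cN^2}$. On this event $\widehat G$ and $m^{-1}\sum_j\zeta_j\zeta_j^T$ differ only through non-null genes, and hence by at most $sN^2/m$ in operator norm.

The latter matrix equals $G^{1/2}(Z'AZ'^T/m)G^{1/2}$ for an $N\times m$ standard normal matrix $Z'$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard normal vector $z$ and a fixed matrix $F$,
$$\mathbb P(|z^TFz-\operatorname{tr}F|>y)\le2\exp\{-c\min(y^2/\|F\|_F^2,\ y/\|F\|_2)\}.$$
Put $\tau=\operatorname{tr}(A)/m\ge1/\kappa$. It follows that all entries of $Z'AZ'^T/m-\tau I$ are at most $m^{-1/4}$ in absolute value, except with probability $2N^2e^{-c\sqrt m}$. Both $s/m$ and $m^{-1/4}$ are exponentially small in $N$. So on these events, for large $N$,
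$$e^{-1/N}(\tau G)^{-1}\preceq\widehat G^{-1}\preceq e^{1/N}(\tau G)^{-1}.$$

For $y\in\mathbb R^m$,
$$Ny^T(\widehat A+\widehat\theta\widehat\theta^T)y=\|\widehat G^{-1/2}V^TXy\|_2^2,\qquad Ny^T\widehat Ay=\min_{a\in\mathbb R}\|\widehat G^{-1/2}V^T(Xy-ad)\|_2^2 .$$
Thus both matrices are within factors $e^{\pm1/N}$ of $\tau^{-1}$ times their oracle versions, in the semidefinite order. Note that $J(T)=\frac12\log\{\det(\Sigma+gg^T)_T/\det\Sigma_T\}$. The factor $\tau$ cancels in $J$ and $\mathrm{TC}$. Each $J(T)$ changes by at most $|T|/N$, and each $\mathrm{TC}(\pi)$ by at most $k/N$. This proves (S5).

### C.2 False positives

Join two genes when $|a_{ll'}|>1/N$. Each row of $A$ has squared norm at most $\kappa^2$, so this graph has degree at most $\kappa^2N^2$.

For a set $S$ of at most $k$ genes, let $\pi_S$ be the partition into connected components of the induced subgraph. Let $A'_S$ be the block diagonal part of $A_S$ along $\pi_S$, and put $\eta=\kappa k/N$. Since $\|A_S-A'_S\|_2\le k/N$,
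$$(1-\eta)A'_S\preceq A_S\preceq(1+\eta)A'_S .$$
Put $Q^S=\mathcal N(\theta_S,(1+\eta)A'_S)$, which is a product along $\pi_S$. The density of $N$ draws from $\mathcal N(\theta_S,A_S)$ is at most $\{(1+\eta)/(1-\eta)\}^{Nk/2}=e^{O(k^2)}$ times their density under $Q^S$.

Write $\widetilde M_S=\mathcal N(\widetilde\theta_S,\widetilde A_S)$. Lemma S2 now gives, for $x=O(k)$,
$$\mathbb P\{\mathrm{KL}(\widetilde M_S\|Q^S)\ge x\}\le e^{-Nx+O(k^2\log N)}.\tag{S6}$$
The bound is trivial for $x<0$.

Let $j\in S$ be null. Suppose that $\pi_S$ has $p$ parts, of which $r$ contain a non-null gene. Evaluate (3) at $(\widetilde M_S,\lambda_N,\nu_N)$ with lead $j$. On these $r$ parts use $c(T)\le\nu_N+J(T\cap\{j\})$, and on the others use $c(T)\le J(T)$. In both cases $J$ is evaluated on a set where $Q^S$ has mean zero. Lemma S1 therefore gives
$$e(S)\le v(\pi_S)\le\mathrm{KL}(\widetilde M_S\|Q^S)+r\nu_N-(p-1)\lambda_N .$$
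By (S6),
$$\mathbb P\{e(S)\ge t-2k/N\}\le e^{-Nt}\,m^{-(p-1)}(m/s)^r\,e^{O(k^2\log N)}.$$

We next count the pairs $(j,S)$ with given $p$ and $r$. Choose one root in each component, non-null when possible. Add the other genes one at a time as neighbors of earlier ones, and then choose $j$. This gives at most
$$m^{p-r}s^r(1+k\kappa^2N^2)^k\,k$$
pairs. The product of the last two displays is $me^{-Nt+O(k^2\log N)}$. Sum over $p,r\le k$ and use (S5), whose failure contributes at most $me^{-cN^2}$. This proves the bound on $\mathbb E\,\mathrm{FP}$.

### C.3 Power

Let $j$ have type $M$, and let $\widetilde M$ be the fit (2) on its $b$ genes. The law of $\widetilde M$ depends only on $M$ and $N$. On the event (S5), once $k\ge b$,
$$\widehat E_j\ge E(\widetilde M)-2k/N-b\,(|\lambda_N-\lambda|+|\nu_N-\nu|).\tag{S7}$$
Since $\widetilde M\to M$ in probability and $E$ is continuous, the rule finds $M$ when $t<E(M)$. ∎

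## D Proof of Theorem 3

Write $\Lambda=\Lambda(M)$, so that $\Lambda\ge\nu$, and fix a small $\varepsilon>0$.

*Upper bound.* Use Algorithm 1 with $k=b$ and $t=\Lambda-\varepsilon$. Theorem 2 bounds the false positives. Suppose that a gene of type $M$ is not selected and (S5) holds. Then (S7) gives $E(\widetilde M)<\Lambda$ for large $N$. By the definition of $\Lambda$, this forces $\mathrm{KL}(\widetilde M\|M)\ge\Lambda-\nu$. There are at most $s$ genes of type $M$, so Lemma S2 gives
$$\mathbb E\,\mathrm{FN}_M\le s\,e^{-N(\Lambda-\nu)+o(N)}=me^{-N\Lambda+o(N)}.$$

*Lower bound.* Suppose that a rule has worst-case risk at most $me^{-N(\Lambda+\varepsilon)}$ along a subsequence, and symmetrize it. Let $M'$ attain $\Lambda$. The rule has level exponent $\Lambda+\varepsilon>E(M')$.

Apply Proposition S4 and (S4) to $M'$, with spare copies of $M$. This gives a parameter $P'$, with $M'$ planted, under which the planted lead $j$ satisfies $P'(j\notin\widehat R)\to1$.

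Let $P$ have $M$ planted at the same position. Under $P'$, we have $N^{-1}\log(dP'/dP)\to\mathrm{KL}(M'\|M)\le\Lambda-\nu$ in probability. Hence, for large $N$,
$$P(j\notin\widehat R)\ge\tfrac12e^{-N(\Lambda-\nu+\varepsilon/2)}.$$
By symmetry the same holds for the lead of each spare copy. Thus $\mathbb E_P\,\mathrm{FN}_M\ge me^{-N(\Lambda+\varepsilon/2)+o(N)}$, a contradiction. ∎

## E Proof of Theorem 4

### E.1 Properties of the optimal partition

Merging a subfamily $\Pi'$ of $\Pi$, or splitting $C$ along a partition $\pi$, cannot decrease the objective that defines $\Pi$. Therefore
$$\mathrm{TC}(\Pi')\le(|\Pi'|-1)\lambda,\qquad\mathrm{TC}(\pi)\ge(|\pi|-1)\lambda.\tag{S8}$$
For regular $\lambda$, each inequality is strict when the family involved has at least two parts.

**Lemma S5.** *Suppose that $g$ vanishes outside $C$. Let $S\ni1$, and let $\pi_0$ be a partition of $S\cap C$. Extend it to a partition $\pi$ of $S$ by adding the nonempty sets $S\cap C'$ with $C'\in\Pi\setminus\{C\}$. Then $v(\pi)\le v(\pi_0)$.*

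*Proof.* Let $\Pi'$ consist of the parts of $\Pi$ that meet $S$. The added sets have $c=0$, so
$$v(\pi)-v(\pi_0)=\mathrm{TC}(\{S\cap C':C'\in\Pi'\})-(|\Pi'|-1)\lambda.$$
Marginalizing does not increase divergence, so the first term is at most $\mathrm{TC}(\Pi')$. Now use (S8). ∎

### E.2 Proof of Part I

Let $M^\circ$ be $M$ with its mean set to zero outside $C$. Let $\pi_0$ attain $e(C)$, and put $\pi=\pi_0\cup(\Pi\setminus\{C\})$. For the module $M^\circ$, Lemma S5 and (S4) give $\bar v(\pi)\le\bar v(\pi_0)\le E(M_C)$.

Symmetrize the rule, and use the construction of Section B.1 for $(M^\circ,\pi)$ with spare copies of $M$. Each $C'\in\Pi\setminus\{C\}$ has a pool of $K=\lfloor m/N\rfloor$ blocks with law $M^\circ_{C'}$. Plant $M^\circ$ at a random position, and let $j$ be its lead. By Proposition S4, $j$ is selected with probability $o(1)$.

We claim that $L_j$ meets the planted block of pool $C'$ with probability $o(1)$. Condition on the position within the pools of $\pi_0$, which fixes $j$. Let $P_0'$ have only $M_C$ planted there. Let $\mathcal A_i$ be the event that $L_j$ meets the $i$th block of pool $C'$. Then $\sum_iP_0'(\mathcal A_i)\le\ell_N$.

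Apply Lemma S3 to $P_0'$ and $M^\circ$. As designated block take the planted copy of $C$ together with the $i$th block of pool $C'$; its law under $P_0'$ is $M^\circ_C\otimes M^\circ_{C'}$. By (S1) and the strict form of (S8),
$$x=\max_{\{C,C'\}\subseteq\Pi'\subseteq\Pi}\{\mathrm{TC}(\Pi')-(|\Pi'|-2)\lambda\}<\lambda.$$
Averaging over $i$ bounds the probability in the claim by $e^{N(x+\varepsilon)}\ell_N/K+o(1)$. This tends to zero for small $\varepsilon$.

Now plant $M$ instead of $M^\circ$, with the same position, noise and randomization. Only the means of the planted genes outside $C$ change. The group-centered data are unchanged, and hence so is $L_j$. The decision on $j$ is unchanged unless $L_j$ meets one of those genes. So $j$ is still selected with probability $o(1)$. As in Section B.2, the same holds for the spare leads, and the rule misses $M$. ∎

### E.3 Proof of Part II

Take $k=\lceil\log N\rceil$. Call a set $S$ of at most $k$ genes *cohesive* if every partition $\pi$ of $S$ satisfies $\mathrm{TC}(\pi)\ge(|\pi|-1)\lambda_N$ when evaluated at $\widetilde A$. Let $L_j$ be the union of the cohesive sets containing $j$. If this union has more than $e^{\sqrt N}$ genes, reset $L_j=\{j\}$.

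Score $j$ as in Algorithm 1, using the true $G$ and only subsets of $L_j$. This rule is residual-guided. Its score is at most $\widetilde E_j$, so it has level exponent $t$ by Section C.2.

For fixed $j$, at most $m^{p-1}e^{O(k\log N)}$ sets $S\ni j$ have $|\pi_S|=p$. By (S1) and (S6), each is cohesive with probability at most $m^{-(p-1)}e^{O(k^2\log N)}$. The expected size of the union is thus $e^{O(\log^3N)}$, and a reset has probability $o(1)$.

If $j$ has type $M$, the genes corresponding to $C$ form a cohesive set with probability tending to one, by the strict form of (S8). The argument of Section C.3 then shows that the score is at least $E(M_C)-o_P(1)$, uniformly. ∎

## F Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Lemma S5 gives $e(S)\le e(S\cap C)$ for all $S\ni1$. Hence $E(M)=E(M_C)$, for any choice of the minimizer $\Pi$.

Suppose that $E(M)>J_1$, and choose $\Pi$ with as many parts as possible. Then $C\ne\{1\}$, and the second inequality in (S8) is strict whenever $|\pi|\ge2$. So $\mathrm{MI}(C)>\lambda$.

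Conversely, suppose that $1\in S$ and $\mathrm{MI}(S)>\lambda$. In any partition of $S$, the part containing 1 has $c(T)\ge J_1$. Hence $v(\pi)>J_1$ whenever $|\pi|\ge2$. The lead is correlated with $S\setminus\{1\}$, so $(\Sigma_S^{-1})_{11}>1/\Sigma_{11}$ and $J(S)>J_1$. Thus $v(\{S\})>J_1$ as well, and $e(S)>J_1$. ∎

*Proof of Corollary 6.* A correlation matrix has an eigenvalue at least one. So the partition of $S$ into singletons has $\mathrm{TC}\le(|S|-1)\iota$, which gives
$$e(S)\le J_1+(|S|-1)(\iota+\nu-\lambda).$$
This proves (I).

If $\iota<\lambda$, the same bound on $\mathrm{TC}$ shows that splitting any larger part into singletons strictly decreases $\mathrm{TC}(\pi)-|\pi|\lambda$. Then $\lambda$ is regular and $C=\{1\}$. Theorem 4 gives the second claim in (II).

For the remaining claims, take $\Sigma=\phi I+(1-\phi)11^T$ and put $a=1/\phi-1$. Then $\det\Sigma_T=\phi^{|T|}(1+a|T|)$. By concavity, among partitions of $[b]$ into $p$ parts, $\mathrm{TC}$ is smallest when $p-1$ parts are singletons. Therefore
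$$\mathrm{TC}(\pi)\ge(p-1)\iota+\tfrac12\log\frac{1+a(b-p+1)}{1+ab}.$$
The last logarithm is concave in $p$. It vanishes at $p=1$ and is at least $-\log b$ at $p=b$. Hence
$$\mathrm{MI}([b])\ge\iota-\frac{\log b}{2(b-1)}.\tag{S9}$$

If $\iota>\lambda$, take a lone module with $b$ so large that $\mathrm{MI}([b])>\lambda$. The one-part partition is then the unique minimizer, so $\lambda$ is regular and $C=[b]$. Corollary 5 and Theorem 4 give (III).

If $\iota>\lambda-\nu$, take $b$ so large that $\mathrm{MI}([b])>\lambda-\nu$. Choose $g_2,\dots,g_b$ so large that $J(\{l\})\ge J_1+\nu$ for all $l\ge2$. Then $v(\{[b]\})=J_1+\nu$, and every part not containing 1 has $c(T)=\nu$. Each partition with $|\pi|\ge2$ therefore satisfies
$$v(\pi)\ge J_1+(|\pi|-1)\{\mathrm{MI}([b])+\nu-\lambda\}>J_1 .$$
So $E(M)>J_1$, which completes (II). ∎
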